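\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of the optimality of subset selection\\ under dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao and Aragam determined the sample complexity of exact variable selection in
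Gaussian linear regression with dependent covariates. It is attained by best
subset selection, with an additive penalty when only an upper bound on the
sparsity is known. We give a short, self-contained proof of this theorem, for
the same estimators and model classes and with explicit constants. A
deterministic inequality bounds all the noise in the comparison of two supports
by one chi-square variable, whose degrees of freedom are at most the Hamming
distance between them. As a result, one argument covers known and unknown
sparsity and competitors of every size, and the union bound is summed by the
binomial theorem.
\end{abstract}

\section{Introduction}

Variable selection asks which of $d$ covariates influence a response. A basic
setting for this question is the Gaussian linear model
\begin{align}\label{eq:lm}
  Y=X^\top\beta+\epsilon,\qquad X\sim\mathcal N(0,\Sigma),\qquad
  \epsilon\sim\mathcal N(0,\sigma^2),
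\end{align}
with $X$ and $\epsilon$ independent, in which the support of $\beta$ must be
recovered from $n$ independent observations.

\citet{GA} found how many observations this takes when $\Sigma$ is general.
Suppose that $\beta$ has at most $\bar s$ nonzero entries, each of magnitude at
least $\beta_{\min}$, and that the relevant conditional covariances of $X$ have
eigenvalues at least $\omega$. Their main theorem gives the sample complexity
\begin{align}\label{eq:rate}
  \frac{\log d}{\omega\beta_{\min}^2/\sigma^2}\ \vee\ \log\binom{d}{\bar s},
\end{align}
in a sense recalled in Section~\ref{sec:prelim}. Best subset selection (BSS)
attains it when the sparsity is known, and a penalized version (BSSu) attains it
otherwise.

Most of their proof is spent on the upper bounds. Competitors of the correct
size are handled by a chain of three lemmas. Smaller and larger competitors are
then sorted by size and by overlap with the true support, and the difference of
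criteria is split into four random terms, each with its own tail estimate. We
show that one inequality about projections replaces all of these steps.

\subsection{Contributions}

\begin{itemize}
\item We compare the residual sums of squares of the true support and any other
  support using one signal term and one noise term (Lemma~\ref{lem:det}). The
  proof is an application of Pythagoras' theorem.
\item We deduce an error bound for any family of candidate supports
  (Lemma~\ref{lem:generic}). Its two terms give the two terms
  of~\eqref{eq:rate}, for BSS and BSSu at once (Theorem~\ref{thm:ub}).
\item We obtain all the lower bounds from one entropy calculation
  (Theorem~\ref{thm:lb}), which adapts an argument of \citet{WWR}.
\end{itemize}
Together these reprove the optimality theorem of \citet[Sections~3 and~4]{GA}.
We use only textbook facts, collected in Appendix~\ref{app:aux}. Their paper
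also has a separate result on polynomial-time estimators, obtained by a
reduction that uses a theorem of \citet{ZWJ}. We neither use nor reprove that
result.

\subsection{Related work}

For known sparsity and general $\Sigma$, the upper bound is due to
\citet{Wainwright}. Like Gao and Aragam, we keep two features of his proof: a
union bound over competitors, and the observation that the signal missed by a
competitor has a scaled chi-square law. The shortest earlier argument we know is
that of \citet{Rad}, for known sparsity and $\Sigma=I_d$. It computes the moment
generating function of an indefinite noncentral quadratic form, and bounds the
resulting determinant by pairing the eigenvalues of a difference of two
projections of equal rank. Lemma~\ref{lem:det} needs neither step and allows
unequal ranks. It also gives his pairwise bound, up to constants, in one line
(Remark~\ref{rmk:rad}).

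Further guarantees for $\ell_0$-constrained and $\ell_0$-penalized least squares
were proved by \citet{SPZ,SPZZ}, \citet{AL} and \citet{GZF}, under separation or
sparse eigenvalue conditions. Recently \citet{ZLY} proved consistency of a
general information criterion for fixed designs and heavier-tailed noise,
treating overfitted, underfitted and wrong models separately. The criteria in
these papers differ from that of BSSu, which divides each residual sum of squares
by its own degrees of freedom.

Two of our devices have precedents. Comparing non-nested models through their
union is familiar in the analysis of information criteria \citep[e.g.][]{CC}.
The binomial theorem has been used to sum over supersets of the true support
\citep[e.g.][]{ChengCheng}. Our simplification comes from using the union and
the intersection together. The space between them carries all the noise,
including its cross term with the signal, so the binomial sum applies to every
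competitor.

\subsection{Notation}

We write $[d]=\{1,\dots,d\}$, and $S\triangle T$ for the symmetric difference.
The families of subsets of $[d]$ of size exactly $s$ and at most $\bar s$ are
$\cS_{d,s}$ and $\cS_d^{\bar s}$. The symbols $X$, $Y$ and $\epsilon$ also stand
for the $n\times d$ data matrix and the corresponding vectors in $\mathbb R^n$.
Let $\Pi_T$ be the orthogonal projection onto the span of the columns $X_T$,
with $\Pi_\emptyset=0$. Put $\Pi_T^\perp=I_n-\Pi_T$ and
$R_T=\|\Pi_T^\perp Y\|^2$. The covariance of $X_A$ given $X_T$ is
$\Sigma_{A\mid T}$, and $\one$ is the all-ones vector. The symbol $\gtrsim$
hides an absolute constant, and $\vee$ denotes the maximum.

\section{Preliminaries}\label{sec:prelim}

Let $S_*=\supp(\beta)$ and $s=|S_*|$. Fix $\beta_{\min},\omega,\sigma^2>0$ and set
\[
  \nu:=\omega\beta_{\min}^2/\sigma^2 .
\]
For a family $\cT$ of subsets of $[d]$, let $\cM(\cT)$ consist of the
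models~\eqref{eq:lm} in which $S_*\in\cT$, $|\beta_j|\ge\beta_{\min}$ for all
$j\in S_*$, and $\Sigma$ is positive definite with
\begin{align}\label{eq:omega}
  \lambda_{\min}(\Sigma_{S\setminus T\mid T})\ge\omega
  \qquad\text{for all }S,T\in\cT\text{ with }S\not\subseteq T .
\end{align}
Given a penalty $\tau$, consider the estimator
\begin{align}\label{eq:est}
  \widehat S\in\argmin_{T\in\cT}C(T),\qquad
  C(T):=\frac{R_T}{n-|T|}+\tau|T|,
\end{align}
with ties broken arbitrarily. The two settings of \citet{GA} are as follows.
\begin{itemize}
\item \emph{Known sparsity:} $\cT=\cS_{d,s}$, and we put $\bar s=s$. For every
  $\tau$, the estimator~\eqref{eq:est} minimizes $R_T$, so it is BSS.
\item \emph{Unknown sparsity:} $\cT=\cS_d^{\bar s}$. The
  estimator~\eqref{eq:est} is BSSu.
\end{itemize}
In both settings $1\le\bar s\le d/2$. The sample complexity is the least $n$ for
which some estimator has error probability at most a small constant throughout
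$\cM(\cT)$. Gao and Aragam call an upper bound optimal if a lower bound matches
it up to constants and a logarithmic factor in the sparsity. For this comparison
they take $\omega<1$ and $\beta_{\min}^2/\sigma^2$ bounded, so that $\nu$ is
bounded. Each bound below holds for all $\nu>0$.

\section{A generic error bound}\label{sec:generic}

For a candidate support $T$, define the missed signal and the relevant noise by
\[
  \mu_T:=\Pi_T^\perp X\beta,\qquad
  Q_T:=\big\|(\Pi_{S_*\cup T}-\Pi_{S_*\cap T})\,\epsilon\big\|^2 .
\]
Both $S_*$ and $T$ fit the noise in the span of $X_{S_*\cap T}$, and neither fits
the noise orthogonal to the span of $X_{S_*\cup T}$. Thus only the part measured
by $Q_T$ can favor one over the other. That part lies in a space of dimension at
most $|S_*\triangle T|$, however dependent the columns are.

\begin{lemma}\label{lem:det}
For any matrix $X$, any vector $\epsilon$ and any $T\subseteq[d]$, the response
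$Y=X\beta+\epsilon$ satisfies
\[
  R_T-R_{S_*}\ \ge\ \tfrac12\|\mu_T\|^2-2Q_T .
\]
\end{lemma}

\begin{proof}
Let $U=S_*\cup T$. For $A\in\{S_*,T\}$, the range of the orthogonal projection
$\Pi_U-\Pi_A$ lies in that of $\Pi_U-\Pi_{S_*\cap T}$, so
$e_A:=(\Pi_U-\Pi_A)\epsilon$ satisfies $\|e_A\|^2\le Q_T$. Since
$\Pi_UX\beta=X\beta$, Pythagoras' theorem gives $R_A=R_U+\|\mu_A+e_A\|^2$. Using
$\mu_{S_*}=0$ and $\|\mu_T\|^2\le2\|\mu_T+e_T\|^2+2\|e_T\|^2$, we get
\[
  R_T-R_{S_*}=\|\mu_T+e_T\|^2-\|e_{S_*}\|^2
  \ge\tfrac12\|\mu_T\|^2-\|e_T\|^2-\|e_{S_*}\|^2
  \ge\tfrac12\|\mu_T\|^2-2Q_T .\qedhere
\]
\end{proof}

The population counterpart of the missed signal is
\[
  \Delta_T:=\frac{\Var(X^\top\beta\mid X_T)}{\sigma^2}
  =\frac{\beta_{S_*\setminus T}^\top\,\Sigma_{S_*\setminus T\mid T}\,
         \beta_{S_*\setminus T}}{\sigma^2},
\]
which is zero if $S_*\subseteq T$. Selection succeeds when this quantity grows
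with the number of omitted variables.

\begin{lemma}\label{lem:generic}
In model~\eqref{eq:lm} with $\Sigma$ positive definite, let $\cT\ni S_*$ be any
family of sets of size at most $\bar s<n$. Suppose that $\kappa>0$ satisfies
$\Delta_T\ge\kappa|S_*\setminus T|$ for all $T\in\cT$. Then the
estimator~\eqref{eq:est} with $\tau=\sigma^2\kappa/4$ satisfies
\begin{align}\label{eq:generic}
  \prob(\widehat S\ne S_*)\ \le\
  4d\,e^{-(n-\bar s)\kappa/64}+|\cT|\,e^{-(n-\bar s)/64}.
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:generic}. Its idea is that every mistake
raises the criterion by a constant multiple of $\sigma^2\kappa$. A spurious
variable pays the penalty, and an omitted variable loses more fit than the
penalty it saves. By Lemma~\ref{lem:det}, each mistake also brings at most one
degree of freedom of noise. The noise therefore offsets the cost of $T$ with
probability at most $q^{|S_*\triangle T|}$ for a small $q$, and these bounds sum
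to at most $(1+q)^d-1$. This gives the first term of~\eqref{eq:generic}. The
second term accounts for one sample variance per candidate, which need only be
correct up to a constant factor.

\section{Optimality with known and unknown sparsity}\label{sec:opt}

Both upper bounds follow by substitution into Lemma~\ref{lem:generic}.

\begin{theorem}[cf.\ \citealp{GA}, Theorems~3.2 and~4.1]\label{thm:ub}
In either setting of Section~\ref{sec:prelim}, let
$\tau=\omega\beta_{\min}^2/4$ and $\delta\in(0,1)$. If
\begin{align}\label{eq:ub}
  n\ \ge\ 258\,\max\bigg\{
  \frac{\log d+\log(1/\delta)}{\omega\beta_{\min}^2/\sigma^2},\ \
  \log\binom d{\bar s}+\log(1/\delta)\bigg\},
\end{align}
then $\prob(\widehat S=S_*)\ge1-\delta$ for every model in $\cM(\cT)$.
\end{theorem}

\begin{proof}
By~\eqref{eq:omega},
$\Delta_T\ge\omega\|\beta_{S_*\setminus T}\|^2/\sigma^2\ge\nu|S_*\setminus T|$,
so we may take $\kappa=\nu$. Let $N=\binom d{\bar s}$ and let $L$ be the maximum
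in~\eqref{eq:ub}. Since $\bar s\le d/2$, we have $N\ge2^{\bar s}$ and
$|\cT|\le(\bar s+1)N\le N^2$. In particular $\bar s\le2L$, so $n-\bar s\ge256L$.
As $d,N\ge2$, the right side of~\eqref{eq:generic} is at most
$4d(\delta/d)^4+N^2(\delta/N)^4\le\delta/2+\delta/4$.
\end{proof}

\begin{remark}
For unknown sparsity this is Theorem~4.1 of \citet{GA} with an explicit
constant. For known sparsity, their Theorem~3.2 has $d-s$ in place of $d$. If
$d\ge3$, then $d\le(d-s)^2$. Also $\binom ds\le4^s\binom{d-s}s$, because the
ratio of the two coefficients decreases in $d$ and equals $\binom{2s}s$ at
$d=2s$. Thus, up to constants, \eqref{eq:ub} is their condition together with
$n\gtrsim s$. The latter is automatic when $s/d$ is bounded away from $1/2$,
since $\binom{d-s}s\ge((d-s)/s)^s$. It cannot be omitted in general. At $s=d/2$
and $\nu=1$ their printed condition allows $n\le s$, and then every candidate
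fits $Y$ exactly.
\end{remark}

\begin{remark}\label{rmk:tuning}
The penalty can be chosen without knowing $\omega$ or $\beta_{\min}$, if
$\sigma^2$ is known. Under~\eqref{eq:ub}, the number
$\kappa=64\log(8d/\delta)/(n-\bar s)$ is at most $\nu$, and it makes the first
term of~\eqref{eq:generic} equal to $\delta/2$. Hence Theorem~\ref{thm:ub} also
holds with $\tau=16\sigma^2\log(8d/\delta)/(n-\bar s)$.
\end{remark}

For the lower bound we follow \citet{WWR}: reveal all but $\ell$ elements of the
support, and bound the entropy of the response by that of a Gaussian. After
centering, this argument applies directly to the equicorrelated design of
\citet{GA}, which is the case $\rho=1-\omega$ below. The proof is in
Appendix~\ref{app:lb}.

\begin{theorem}\label{thm:lb}
Let $\Sigma=\omega I_d+\rho\one\one^\top$ with $\rho\ge0$. Then $\Sigma$
satisfies~\eqref{eq:omega} for every $\cT$. For $1\le\ell\le s\le d/2$ and any
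estimator $\widetilde S$, there is a vector $\beta$ with exactly $s$ nonzero
entries, all equal to $\beta_{\min}$, for which
\begin{align}\label{eq:lb}
  \prob(\widetilde S\ne S_*)\ \ge\
  1-\frac{\frac n2\log(1+\ell\nu)+\log2}{\log\binom{d-s+\ell}{\ell}} .
\end{align}
\end{theorem}

\begin{corollary}\label{cor:lb}
In either setting of Section~\ref{sec:prelim}, let $d\ge6$. If some estimator
has error probability at most $1/4$ throughout $\cM(\cT)$, then
\[
  n\ \ge\ \frac{\log d}{4\nu}\ \vee\
  \frac{\log\binom d{\bar s}}{2\log(1+\bar s\nu)} .
\]
\end{corollary}

\begin{proof}
Apply~\eqref{eq:lb} with $s=\bar s$ and $\ell\in\{1,\bar s\}$. The binomial
coefficient is at least $4$, so
$n\log(1+\ell\nu)\ge\frac12\log\binom{d-\bar s+\ell}\ell$. For $\ell=1$, use
$\log(1+\nu)\le\nu$ and $d-\bar s+1\ge\sqrt d$.
\end{proof}

For fixed $\delta\le1/4$, the first term matches that of~\eqref{eq:ub} up to a
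constant. For bounded $\nu$, the second matches up to a factor of order
$\log(1+\bar s)$. This proves that BSS and BSSu are optimal, with sample
complexity~\eqref{eq:rate}.

\begin{remark}
Inequality~\eqref{eq:lb} also gives the two lower bounds proved by \citet{GA},
with their stated constants. Let $\delta\in(0,1/2)$. If
$n\nu\le(1-2\delta)\log d$, then $s=\ell=1$ gives error probability at least
$\frac12+\delta-\log2/\log d$, which implies their Theorem~4.2. If
$n\nu\le\frac12(1-2\delta)\log(d-s)$ and $d-s\ge3$, then $\ell=1$ gives error
probability at least $\frac14+\frac\delta2\ge\delta$. This implies their
Theorem~3.3, whose conclusion is vacuous for $d-s\le2$.
\end{remark}

\section{Conclusion}

The optimality of subset selection under dependence has a short proof because
the noise that separates two supports lies between their intersection and their
union. The covariance affects the upper bound only through the conditional
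variances $\Delta_T$, and unknown sparsity needs no further argument. With a
small change, the proof also removes the need for a prior bound on the sparsity
when $\sigma^2$ is known (Remark~\ref{rmk:adapt}).

\appendix

\section{Proof of Lemma~\ref{lem:generic}}\label{app:generic}

\begin{proof}
By rescaling $Y$, we may assume $\sigma=1$. Put $m=n-\bar s$ and
$V=R_{S_*}/(n-s)$. For a candidate $T$, write $a=|S_*\setminus T|$,
$b=|T\setminus S_*|$ and $r=n-|T|\ge m$. Suppose that for all
$T\in\cT\setminus\{S_*\}$,
\[
  \text{(i)}\ \ V\le2,\qquad
  \text{(ii)}\ \ \|\mu_T\|^2\ge\tfrac34\,ar\kappa,\qquad
  \text{(iii)}\ \ Q_T<(a+b)\Big(\frac{m\kappa}{16}-1\Big).
\]
Since $r=(n-s)+(a-b)$, Lemma~\ref{lem:det} gives
\begin{align}\label{eq:chain}
\begin{aligned}
  r\big(C(T)-C(S_*)\big)
  &=R_T-R_{S_*}-(a-b)V-\tfrac14(a-b)r\kappa\\
  &\ge\tfrac38ar\kappa-2Q_T-2a-\tfrac14(a-b)r\kappa\\
  &=\tfrac18(a+2b)r\kappa-2a-2Q_T\\
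  &\ge(a+b)\big(\tfrac18m\kappa-2\big)-2Q_T\ >\ 0 .
\end{aligned}
\end{align}
Hence $\widehat S=S_*$. It remains to bound the probability that one of
(i)--(iii) fails.

Almost surely $X_T$ has rank $|T|$ for every $T\in\cT$. Thus
$R_{S_*}=\|\Pi_{S_*}^\perp\epsilon\|^2\sim\chi^2_{n-s}$. Given $X_T$, the vector
$X\beta$ is Gaussian with covariance $\Delta_TI_n$ and with mean in the span of
$X_T$. Therefore $\|\mu_T\|^2\sim\Delta_T\chi^2_r$, where $\Delta_T\ge a\kappa$.
By Lemma~\ref{lem:chisq}, each of the $|\cT|$ inequalities in (i) and (ii) fails
with probability at most $e^{-m/64}$. This is the second term
of~\eqref{eq:generic}.

Given $X$, the variable $Q_T$ is chi-square with at most $a+b$ degrees of
freedom, so $\E[e^{Q_T/4}\mid X]\le2^{(a+b)/2}$. By Markov's inequality, (iii)
fails for $T$ with probability at most
\[
  \big(\sqrt2\,e^{1/4}e^{-m\kappa/64}\big)^{a+b}\le q^{|S_*\triangle T|},
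  \qquad q:=2e^{-m\kappa/64}.
\]
We may assume $dq\le1$, since otherwise~\eqref{eq:generic} is trivial. The map
$T\mapsto S_*\triangle T$ permutes the subsets of $[d]$, so
\[
  \sum_{T\subseteq[d],\,T\ne S_*}q^{|S_*\triangle T|}
  =(1+q)^d-1\le e^{dq}-1\le2dq .
\]
This is the first term of~\eqref{eq:generic}.
\end{proof}

The next two remarks are not needed for the optimality theorem.

\begin{remark}\label{rmk:rad}
Let $|T|=s$ and $\sigma=1$. By Lemma~\ref{lem:det}, $R_T\le R_{S_*}$ forces
$Q_T\ge\|\mu_T\|^2/4$. Integrating first over $\epsilon$ and then over $X$ gives
\[
  \prob(R_T\le R_{S_*})\le\E\,e^{Q_T/4-\|\mu_T\|^2/16}
  \le2^{|S_*\setminus T|}\,(1+\Delta_T/8)^{-(n-s)/2}.
\]
Up to constants this is the pairwise bound of \citet{Rad}, here for general
$\Sigma$.
\end{remark}

\begin{remark}\label{rmk:adapt}
As in \citet{AL}, the penalty alone excludes large competitors. Let $s\ge1$. If
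$|T|\ge3s$, then $b-a\ge2s\ge2a$, so $(b-a)/4\ge(a+b)/8$ and the last line
of~\eqref{eq:chain} follows without (ii). The hypothesis on $\Delta_T$ is
therefore needed only for $|T|<3s$, and $|\cT|$ in~\eqref{eq:generic} may be
replaced by $\sum_{j<3s}\binom dj\le(ed/s)^{3s}$. Now let the candidates be all
sets of size at most $\bar s=\lfloor n/2\rfloor$, and take $\tau$ as in
Remark~\ref{rmk:tuning}. This estimator needs only $\sigma^2$ and $\delta$. If
$\Delta_T\ge\nu|S_*\setminus T|$ whenever $|T|<3s$, it succeeds with probability
at least $1-\delta$ once
\[
  n\gtrsim\frac{\log(d/\delta)}{\nu}\ \vee\
  \Big(s\log\frac{ed}s+\log\frac1\delta\Big).
\]
\end{remark}

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

\begin{proof}
Since $\Sigma\succeq\omega I_d$, for disjoint $A,T$ and any vector $u$ we have
\[
  u^\top\Sigma_{A\mid T}u=\min_v\Var(u^\top X_A-v^\top X_T)\ge\omega\|u\|^2 .
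\]
This proves~\eqref{eq:omega}.

Let $S_*$ consist of $[s-\ell]$ and a uniformly random set of $\ell$ of the other
$d-s+\ell$ indices, chosen independently of $(X,\epsilon)$. Let $\beta$ equal
$\beta_{\min}$ on $S_*$ and zero elsewhere, and put $\bar\beta=\E\beta$. The
coordinate sum of $\beta$ is constant, so $\one^\top(\beta-\bar\beta)=0$. Hence
\[
  \E\,(\beta-\bar\beta)^\top\Sigma(\beta-\bar\beta)
  =\omega\sum_{j>s-\ell}\Var(\beta_j)
  \le\omega\sum_{j>s-\ell}\E\beta_j^2=\omega\ell\beta_{\min}^2 .
\]
Each coordinate of $Y-X\bar\beta$ thus has second moment at most
$\sigma^2(1+\ell\nu)$. Writing $h$ for differential entropy,
Lemma~\ref{lem:info}(a) gives
\[
  I(S_*;X,Y)=h(Y\mid X)-h(\epsilon)
  \le h(Y-X\bar\beta)-h(\epsilon)\le\frac n2\log(1+\ell\nu).
\]
By Lemma~\ref{lem:info}(b), inequality~\eqref{eq:lb} holds on average over
$\beta$, and so it holds for some $\beta$.
\end{proof}

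\section{Auxiliary lemmas}\label{app:aux}

\begin{lemma}\label{lem:chisq}
If $Z\sim\chi^2_r$, then $\E e^{Z/4}=2^{r/2}$, and both $\prob(Z>2r)$ and
$\prob(Z<3r/4)$ are at most $e^{-r/64}$.
\end{lemma}

\begin{proof}
We have $\E e^{tZ}=(1-2t)^{-r/2}$ for $t<1/2$. Markov's inequality with $t=1/4$
and $t=-1/6$ bounds the two probabilities by $(2/e)^{r/2}$ and
$(\frac34e^{1/4})^{r/2}$. Both bases are less than $0.964<e^{-1/32}$.
\end{proof}

The last lemma records the maximum entropy property of the Gaussian law and
Fano's inequality.

\begin{lemma}[\citealp{CT}, Chapters~2 and~8]\label{lem:info}
\textup{(a)} If a random vector $W\in\mathbb R^n$ has a density and
$\E W_i^2\le v$ for all $i$, then $h(W)\le\frac n2\log(2\pi ev)$, with equality
for $W\sim\mathcal N(0,vI_n)$.

\textup{(b)} If $S$ is uniform on $M\ge2$ values and $\widetilde S$ is computed
from data $D$, then $\prob(\widetilde S\ne S)\ge1-(I(S;D)+\log2)/\log M$.
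\end{lemma}

\end{document}
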